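# The Price of an Unknown Covariance in Gaussian Multi-View Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of two views of an input supports a linear predictor within $\epsilon$ of the best linear predictor on both. Kakade and Foster showed that $n$ labels then give regret $4\epsilon+\sum_i\lambda_i^2/n$, where the $\lambda_i$ are the canonical correlations. Their learner knows the input covariance. We determine what can be achieved when it has $m$ unlabeled pairs instead.

For Gaussian views of dimensions $p\le q$, with labeled examples and linear prediction on the first view, we find the minimax regret up to universal constants. The result holds for all $m$ and $n$, and for every sequence of upper bounds on the $\lambda_i$ that permits $\lambda_1^2\ge1-\epsilon$. There is a phase transition at $m=p+q$. When $\sum_i\lambda_i^2\le d$, the regret at this point has order $\min\{1,\ p/n,\ \epsilon+d/n+\sqrt{\epsilon p/n}\}$. A further $p$ pairs are as good as the exact covariance, with no eigengap assumption. We also show that, without a distributional assumption, no finite number of pairs can replace the covariance.

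## 1 Introduction

A semi-supervised method trades labels for unlabeled data, and one would like to know the terms of the trade. Multi-view regression is a simple setting in which to ask. The input consists of two vectors $x^{(1)}\in\mathbb R^p$ and $x^{(2)}\in\mathbb R^q$, and discarding either one raises the best linear prediction loss by at most $\epsilon$. Kakade and Foster [2007] use canonical correlation analysis (CCA) to obtain regret

$$4\epsilon+\frac{\sum_i\lambda_i^2}{n},$$

in place of the supervised rate $p/n$. Their assumption involves no norm and no coordinates, and their bound does not involve $p$ or $q$.

In their analysis, the unlabeled data enter as an exactly known covariance matrix. With a finite sample, the absence of a norm has a cost. If there are $m<p+q$ pairs, then many predictors on the two views agree perfectly on the sample by accident. No prior notion of size separates these from the predictors that really agree. The labels must do so.

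Our main result measures this cost for Gaussian inputs with $p\le q$, when the labeled examples and the linear predictor use the first view. Write $\Delta=m-p-q$ and $\Delta_-=\max\{-\Delta,0\}$. Over problems with $\sum_i\lambda_i^2\le d$, the minimax regret has order

$$\min\left\{1,\ \frac pn,\ \ \epsilon+\frac dn+\frac{\Delta_-}{n}+\frac{\epsilon p}{|\Delta|+\sqrt{\epsilon pn}}\right\}.\tag{1}$$

The terms $\epsilon+d/n$ are those of Kakade and Foster. The third term says that each pair missing from $p+q$ acts as one more intrinsic dimension. The fourth is largest at $m=p+q$, where it equals $\sqrt{\epsilon p/n}$. This is the geometric mean of the multi-view bias and the supervised rate.

Formula (1) follows from a theorem that allows a separate upper bound on each canonical correlation, provided $\lambda_1^2\ge1-\epsilon$ is permitted. For all these classes, $q+2p$ pairs give the known-covariance rate, however large $n$ and however small $\epsilon$ may be.

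The closest analyses of sample CCA do not reach the transition. Ma and Li [2020] require $m\ge C(p+q)$ and an eigengap, and their error bound does not vanish with $\epsilon$. Bykhovskaya and Gorin [2023] treat finitely many nonzero correlations, with $m/(p+q)$ tending to a limit above one. The main work here is the lower bound. It hides a predictor among the directions in which the views agree by accident, and controls the information from both kinds of data at once.

Section 2 defines the problem. Section 3 states the minimax theorem, analyzes an estimator and proves the matching lower bound. The Discussion treats non-Gaussian inputs and related work.

## 2 Preliminaries

The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a real random variable $W$, let $\|W\|_{L_j}=(\mathbb E|W|^j)^{1/j}$. Throughout, $1\le p\le q$, $P=p+q$ and $\Delta=m-P$.

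### 2.1 Regression with Finitely Many Pairs

Let $x=(x^{(1)},x^{(2)})\in\mathbb R^p\times\mathbb R^q$ be a centered Gaussian vector, and suppose each view has an invertible covariance. The output satisfies $\mathbb E[y^2\mid x]\le1$. Its conditional mean need not be linear.

Put $\mathrm{loss}(h)=\mathbb E(h(x)-y)^2$. Let $f^{(1)},f^{(2)},f$ minimize the loss among linear functions of $x^{(1)},x^{(2)},x$, respectively.

**Assumption 1** (Kakade and Foster). *For $\nu=1,2$, we have $\mathrm{loss}(f^{(\nu)})-\mathrm{loss}(f)\le\epsilon$.*

A learner receives $m\ge0$ copies of $x$ and $n\ge1$ copies of $(x^{(1)},y)$, all independent. It returns a linear function $\widehat f$ of $x^{(1)}$. Its regret is $\mathrm{loss}(\widehat f)-\mathrm{loss}(f^{(1)})$. This is the protocol of Kakade and Foster, with the $m$ pairs replacing the covariance.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the canonical correlations of the views.

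**Definition 1.** *A profile is a sequence $\infty\ge\mu_1\ge\dots\ge\mu_p\ge1$. For $\epsilon>0$, the class $\mathcal D(\mu,\epsilon)$ consists of the distributions above that satisfy Assumption 1 and*

$$\frac1{1-\lambda_i^2}\le\mu_i\qquad(1\le i\le p).$$

*The minimax regret $R$ is the infimum over learners of the supremum over $\mathcal D(\mu,\epsilon)$ of the expected regret. We set $T_k=\sum_{k<i\le p}\mu_i$ and $\mu_{p+1}=0$.*

### 2.2 Population and Sample CCA

In the canonical bases, both views have identity covariance. The residual of $x^{(1)}$ after regression on $x^{(2)}$ is independent of $x^{(2)}$ and has covariance $D=\mathrm{diag}(1-\lambda_i^2)$. If $f^{(1)}$ and $\widehat f$ have coefficients $\beta$ and $\widehat\beta$, then the regret is $|\widehat\beta-\beta|^2$. Moreover,

$$|\beta|\le1,\qquad \beta^\top D\beta\le4\epsilon.\tag{2}$$

The first bound follows from $\mathbb Ey^2\le1$. For the second, $\beta^\top D\beta$ is the squared $L_2$ distance from $f^{(1)}$ to the linear functions of view two. The normal equations give $\mathbb E(f^{(\nu)}-f)^2\le\epsilon$, so this is at most $\mathbb E(f^{(1)}-f^{(2)})^2\le4\epsilon$. The last inequality is Lemma 1 of Kakade and Foster.

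Now let $m>q$. Let $X$ be the $m\times p$ unlabeled data matrix of view one, and let $\Pi$ project onto the column space of the data matrix of view two. Put

$$A=X^\top X,\qquad S=X^\top(I-\Pi)X.$$

The sample canonical directions solve $Sv=(1-\widehat\lambda^2)Av$. Let $U_k$ be the span of the $k$ directions with the smallest generalized eigenvalues, with ties broken arbitrarily. As a space of linear functions, $U_k$ can be computed in any coordinates.

Conditioning on view two, and choosing an orthonormal basis for the range of $I-\Pi$, gives

$$S=Z^\top Z,\quad\text{where $Z$ has $m-q$ independent $\mathcal N(0,D)$ rows.}\tag{3}$$

### 2.3 Gaussian Matrices

Let $G$ be an $a\times b$ matrix of independent standard normals, with pseudoinverse $G^\dagger$. We use three known facts.

**(G1)** For a fixed $H\succeq0$, Bernstein's inequality and a net argument [Vershynin, 2018] give

$$\big\|\,\|G^\top HG-(\mathrm{tr}H)I\|\,\big\|_{L_6}\le C\left(\sqrt{b\|H\|\,\mathrm{tr}H}+b\|H\|\right).$$

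**(G2)** If $a\ge b+2$, then $\mathbb E(G^\top G)^{-1}=I/(a-b-1)$. If $\xi\sim\mathcal N(0,I_a)$ is independent of $G$, then $G^\dagger\xi$ has the law of $\gamma/\chi_{a-b+1}$, with $\gamma\sim\mathcal N(0,I_b)$ independent of the denominator [Muirhead, 1982].

**(G3)** If $a=b$ and $1\le j\le a$, then the $j$th smallest singular value of $G$ is at most $Cj/\sqrt a$ with probability at least $1-e^{-cj}$ [Szarek, 1991; Wei, 2017, Theorem 1.6].

We also need a weighted bound on the pseudoinverse, which is proved in the Appendix.

**Lemma 1.** *If $h=a-b\ge24$ and $M\succeq0$ is fixed, then*

$$\big\|\,\|M^{1/2}G^\dagger\|^2\,\big\|_{L_6}\le C\left(\frac{\|M\|}h+\frac{\mathrm{tr}M}{h^2}\right).$$

## 3 Learning

### 3.1 The Minimax Regret

**Theorem 1.** *In the Gaussian setting of Section 2.1, let $p\le q$ and $\epsilon\mu_1\ge1$. Then, for all $m\ge0$ and $n\ge1$,*

$$R\asymp\min\{1,\ p/n,\ \Phi\},\qquad 
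\Phi=\frac{\Delta_-}n+\min_{1\le k\le p}\left\{\frac kn+\epsilon\mu_{k+1}+\frac{\epsilon T_k}{|\Delta|+k}\right\}.$$

The condition $\epsilon\mu_1\ge1$ is used only in the lower bound. By (2) we always have $|\beta|^2\le4\epsilon\mu_1$, so the condition is what allows the class to contain a predictor of constant size.

The next two consequences are derived in the Appendix.

**Corollary 1.** *In the setting of Section 2.1, replace the profile constraint by $\sum_i\lambda_i^2\le d$, for an integer $1\le d\le p$. For every $\epsilon>0$, the minimax regret has order (1).*

**Corollary 2.** *Under the hypotheses of Theorem 1, if $m\ge q+2p$, then*

$$R\asymp\min\Big\{1,\ \min_{1\le k\le p}\big(k/n+\epsilon\mu_{k+1}\big)\Big\}.$$

*This is also the order of the minimax regret when the law of $x$ is known.*

*Remark 1.* (The Critical Window) Take $p=q=n$, $d=1$ and $\epsilon=1/p$. With known covariance the regret is $O(1/p)$. Corollary 1 gives the following orders, where $\sqrt p\le j\le p$.

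| Unlabeled pairs | Minimax regret |
|---|---|
| $m\le p$ | $1$ |
| $m=2p-j$ | $j/p$ |
| $2p-\sqrt p\le m\le2p+\sqrt p$ | $1/\sqrt p$ |
| $m=2p+j$ | $1/j$ |
| $m\ge3p$ | $1/p$ |

### 3.2 An Estimator Based on Sample CCA

Given a $k$-dimensional space $U$ of linear functions of view one, define *regression on $U$* as follows. If $n<100k$, return zero. Otherwise let $s\in\mathbb R^k$ be the feature vector given by any basis of $U$. Average $sy$ over the first $\lfloor n/2\rfloor$ labeled examples to get $\widehat b$, and average $ss^\top$ over the others to get $\widehat H$. Return the function $s^\top\widehat H^{-1}\widehat b$, which does not depend on the basis.

**Theorem 2.** *Let $1\le k\le p/2$ and $\Delta+k\ge24$. On every distribution in $\mathcal D(\mu,\epsilon)$, regression on $U_k$ has expected regret at most*

$$C\left(\frac kn+\epsilon\mu_{k+1}+\frac{\epsilon T_k}{\Delta+k}\right).$$

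*Remark 2.* (Oversampling) The unlabeled sample size appears only through $\Delta+k$. Keeping one more sample canonical direction therefore makes up for one missing pair, at a variance cost of order $1/n$.

### 3.3 The Bias and the Variance

The following lemma controls the bias. It will be used again in the lower bound.

**Lemma 2.** *Let $Z$ be $a\times b$ with independent $\mathcal N(0,D)$ rows, where $D$ is diagonal. Let $1\le k<b$ and $h=a-b+k\ge24$. Suppose $D_{ii}>0$ for $i>k$, and put $M=\mathrm{diag}(1/D_{ii})_{i>k}$.*

*Let $A\succ0$ be a random matrix with condition number $\kappa$, possibly dependent on $Z$. Let $U$ be spanned by generalized eigenvectors of $(Z^\top Z,A)$ for the $k$ smallest eigenvalues. Then, for every fixed $\beta$,*

$$\mathbb E\,\mathrm{dist}(\beta,U)^2\le C\|\kappa\|_{L_3}\,(\beta^\top D\beta)\left(\|M\|+\frac{\mathrm{tr}M}h\right).$$

*Proof.* Put $v=\beta^\top D\beta$. Let $\beta_0$ agree with $\beta$ on the first $k$ coordinates and vanish elsewhere. Then $|\beta-\beta_0|^2\le v\|M\|$.

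The last $b-k$ columns of $Z$ have the form $GM^{-1/2}$, with $G$ standard Gaussian. Also $Z\beta_0=\sqrt{v_0}\,\xi$, where $v_0\le v$ and $\xi$ is standard Gaussian and independent of $G$. Define

$$\beta_1=\beta_0-\big(0,\ \sqrt{v_0}\,M^{1/2}G^\dagger\xi\big).$$

By (G2), $\mathbb E|\beta_1-\beta_0|^2\le v\,\mathrm{tr}M/(h-1)$. Furthermore $Z\beta_1=\sqrt{v_0}(I-GG^\dagger)\xi$, so $|Z\beta_1|^2$ has the law of $v_0\chi^2_h$.

Let $t$ be the $(k+1)$st smallest generalized eigenvalue. The Courant–Fischer formula, applied to the span of the last $b-k$ coordinates, gives

$$1/t\le\|A\|\,\|M^{1/2}G^\dagger\|^2.$$

Expand $\beta_1$ in $A$-orthonormal generalized eigenvectors. Its component outside $U$ has squared $A$-norm at most $|Z\beta_1|^2/t$. Hence

$$\mathrm{dist}(\beta_1,U)^2\le\kappa\,|Z\beta_1|^2\,\|M^{1/2}G^\dagger\|^2.$$

Apply Hölder's inequality with three equal exponents, using $\|\chi_h^2\|_{L_3}\le Ch$ and Lemma 1. This gives the stated bound for $\beta_1$. The triangle inequality gives it for $\beta$. □

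**Lemma 3.** *Regression on a fixed $k$-dimensional space $U$ has expected regret at most $\mathrm{dist}(\beta,U)^2+Ck/n$.*

*Proof.* If $n<100k$, use $|\beta|\le1$. Otherwise choose the basis so that $s\sim\mathcal N(0,I_k)$. The projection of $\beta$ on $U$ has coordinates $b=\mathbb E[sy]$, and $|b|\le1$. The regret equals $\mathrm{dist}(\beta,U)^2+|\widehat H^{-1}\widehat b-b|^2$, and

$$\widehat H^{-1}\widehat b-b=\widehat H^{-1}(\widehat b-b)+\widehat H^{-1}(I-\widehat H)b.$$

Since $\mathbb E[y^2\mid x]\le1$, we have $\mathbb E|\widehat b-b|^2\le k/\lfloor n/2\rfloor$. Lemma 1 gives $\mathbb E\|\widehat H^{-1}\|^4\le C$, and (G1) gives $\mathbb E\|I-\widehat H\|^4\le C(k/n)^2$. Use independence on the first summand and Cauchy–Schwarz on the second. □

*Proof (of Theorem 2).* We may assume $\mu_{k+1}<\infty$. Since $m-p=\Delta+q\ge24+p/2$, Lemma 1 and (G1) show that the condition number of $A=X^\top X$ satisfies

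$$\|\kappa\|_{L_3}\le Cm^2/(m-p)^2\le C.$$

Apply Lemma 2 to (3), with $h=\Delta+k$, and use (2). We obtain

$$\mathbb E\,\mathrm{dist}(\beta,U_k)^2\le C\epsilon(\mu_{k+1}+T_k/h).$$

The labeled sample is independent of $U_k$, so Lemma 3 finishes the proof. □

*Proof (of the upper bound in Theorem 1).* The zero predictor gives $R\le1$. Regression on the whole first view gives $R\le Cp/n$.

Let $k$ attain the minimum in $\Phi$, and put $k'=k+2\Delta_-+24$. Then $k'/n\le25\Phi$. If $k'>p/2$, the bound $Cp/n$ is already at most $C\Phi$. Otherwise apply Theorem 2 with $k'$, noting that $\Delta+k'=|\Delta|+k+24$. □

### 3.4 Two Lower Bounds

Our hard distributions have labels $y=\mathrm{sign}(\tilde y)$, where $(x,\tilde y)$ is a centered Gaussian vector. For such labels,

$$\mathbb E[xy]=\sqrt{\frac2{\pi\,\mathbb E\tilde y^2}}\;\mathbb E[x\tilde y].\tag{4}$$

Thus the best linear predictors of $y$ are a common multiple of those of $\tilde y$. We reveal $\tilde y$ to the learner, which can only help it.

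The first bound is a standard hypercube argument, given in the Appendix.

**Lemma 4.** *For $1\le j\le p$, we have $R\ge c\min\{1,\ j/n,\ \epsilon\mu_j\}$, even if the law of $x$ is known.*

The second bound accounts for the unknown covariance.

**Lemma 5.** *There is a universal constant $C_0\ge6$ with the following property. Suppose $\epsilon\mu_1\ge1$. Let $M=\mathrm{diag}(M_1,\dots,M_p)$, where $\infty>M_1\ge\dots\ge M_p\ge1$ and $M_i\le\mu_{i+1}$ for $i<p$. Put $T=\mathrm{tr}M$, and let $K$ be an integer with*

$$C_0\max\{1,\epsilon T\}\le K\le\frac T{C_0M_1}.\tag{5}$$

*(a) If $m\le P+K$, then $R\ge c\min\{K/n,\ \epsilon T/K\}$.*

*(b) If $m\le P-K$, then $R\ge c\min\{K/n,\ 1\}$.*

Before proving Lemma 5, we show that the two lemmas cover all cases.

*Proof (of the lower bound in Theorem 1).* Put $r=\min\{1,p/n,\Phi\}$ and $k=\lfloor nr/4\rfloor$. If $k<2C_0^2$, then $r\le C/n$, and Lemma 4 with $j=1$ suffices. So assume $k\ge2C_0^2$, in which case $nr/8\le k\le nr/4\le p/4$.

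If $\epsilon\mu_{k+1}\ge r/(2C_0^2)$, use Lemma 4 with $j=k+1$. We may therefore also assume $\epsilon\mu_{k+1}<r/(2C_0^2)$.

Set $M_i=\min\{\mu_{i+1},\mu_{k+1}\}$ for $i<p$, and $M_p=1$. Then $M_1=\mu_{k+1}$ and $T\ge\max\{T_k,kM_1\}$. Define

$$K_1=\frac{C_0\epsilon T}r,\qquad K_2=\frac k{2C_0},\qquad K=\lceil\max\{K_1,K_2\}\rceil.$$

Both $K_1$ and $K_2$ are at most $T/(2C_0M_1)$. Also $K_1\ge C_0\epsilon T$ and $K_2\ge C_0$. Hence (5) holds, and $K/n\ge r/(16C_0)$.

Since $\Phi\ge r$ and $k/n+\epsilon\mu_{k+1}\le r/2$, one of $\Delta_-/n$ and $\epsilon T/(|\Delta|+k)$ is at least $r/4$. Consequently

$$\Delta_-\ge k\qquad\text{or}\qquad K_1\ge|\Delta|+k.$$

In either case $m\le P+K$. If $K_1\ge K_2$, then $\epsilon T/K\ge r/(2C_0)$, and part (a) gives $R\ge cr$. If $K_1<K_2$, the second alternative fails. Then $\Delta_-\ge k\ge K$, and part (b) gives $R\ge cr$. □

### 3.5 Hiding the Predictor

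We now prove Lemma 5. We plant one approximate linear relation between the views. We then rotate it inside a subspace on which the observed data matrix is small. The rotation moves the best predictor while changing the likelihood by a controlled amount.

A learner can discard pairs, so we may take $m=P+K$ in (a) and $m=P-K$ in (b). Condition (5) implies $C_0K\le p$ and $\epsilon M_1\le C_0^{-2}$. The constants $C$ in Steps 1 and 2 do not depend on $C_0$.

**Step 1: The distributions.** Let $\Lambda$ be the $p\times q$ diagonal matrix with entries $\sqrt{1-1/M_i}$. Define two $p\times P$ matrices and a scalar:

$$L=\big[\,M^{-1/2}\ \ \ \Lambda\,\big],\qquad B=\sqrt{P/T}\,\big[\,M^{1/2}\ \ \ 0\,\big],\qquad\eta=\frac{8\epsilon T}P.$$

Then $LL^\top=I$ and $0<\eta<1$. For a unit vector $g=(g_1,g_2)\in\mathbb R^p\times\mathbb R^q$, let

$$z=(z_1,z_2)\sim\mathcal N\big(0,\ I-(1-\eta)gg^\top\big),$$

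$$x^{(1)}=Lz,\qquad x^{(2)}=z_2,\qquad\tilde y=\tfrac13(Bg)\cdot x^{(1)}+\zeta,$$

where $\zeta$ is an independent standard normal. The map $z\mapsto x$ is invertible and does not depend on $g$. The unlabeled sample is therefore equivalent to the $m\times P$ matrix $Z$ whose rows are the copies of $z$.

Let $\Gamma=\{g:|Lg|\le0.8,\ |Bg|\le2\}$. We check that each $g\in\Gamma$ gives a member of $\mathcal D(\mu,\epsilon)$.

The covariance of view one is

$$\Sigma_g=I-(1-\eta)(Lg)(Lg)^\top,\qquad\text{so}\quad I/3\preceq\Sigma_g\preceq I.$$

Put $u=M^{1/2}g_1$, so that $|u|^2\le4T/P$. The precision matrix of $z$ is $I+(\eta^{-1}-1)gg^\top$, and $z_1=M^{1/2}(x^{(1)}-\Lambda x^{(2)})$. The conditional precision of $x^{(1)}$ given $x^{(2)}$ is therefore

$$Q=M+(\eta^{-1}-1)uu^\top.$$

The numbers $1/(1-\lambda_i^2)$ are the eigenvalues of $Q^{1/2}\Sigma_gQ^{1/2}\preceq Q$. The largest is at most

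$$M_1+|u|^2/\eta\le M_1+\frac1{2\epsilon}\le\frac1\epsilon\le\mu_1.$$

By interlacing, the $(i+1)$st largest is at most $M_i\le\mu_{i+1}$. This verifies the profile constraint.

By (4), $f=f^{(1)}=\alpha_g(Bg)\cdot x^{(1)}$. Here $1/5\le\alpha_g\le1/3$, because $1\le\mathbb E\tilde y^2\le13/9$. The variable $g\cdot z$ has variance $\eta$ and differs from $u\cdot x^{(1)}$ by a linear function of view two. Hence

$$\mathrm{loss}(f^{(2)})-\mathrm{loss}(f)\le\alpha_g^2\,(P/T)\,\eta\le\epsilon.$$

This verifies Assumption 1. Finally, for $g\in\Gamma$, a predictor $\widehat\beta\cdot x^{(1)}$ has regret at least

$$\tfrac13|\widehat\beta-\alpha_gBg|^2\ge\tfrac1{75}\,\mathrm{dist}(Bg,\mathrm{span}\,\widehat\beta)^2.\tag{6}$$

**Step 2: The subspace.** Draw $g$ uniformly from the sphere. Let $E$ be the span of the eigenvectors of $Z^\top Z$ for its $K$ smallest eigenvalues. Almost surely $E$ is uniquely defined, and in case (b) it is the kernel of $Z$. By rotation invariance, $E$ is a uniformly distributed subspace.

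Write $g_E$ for the projection of $g$ on $E$. Put $\rho=|g_E|$, and let $\sigma$ be the norm of $Z$ restricted to $E$. Let $\mathcal G$ be the event that the following four conditions hold:

1. $g\in\Gamma$.
2. $|v|/2\le|Bv|\le2|v|$ for all $v\in E$.
3. $\rho\ge1/2$.
4. $\sigma^2\le CK^2/P$ in case (a), and $\sigma=0$ in case (b).

We show that each condition fails with probability at most $1/40$ when $C_0$ is large enough.

*Condition 2.* Represent $E$ as the range of a standard Gaussian $P\times K$ matrix $G$. Both $H=B^\top B$ and $H=I$ have trace $P$ and norm at most $P/(C_0K)$. By (G1), $\mathbb E\|G^\top HG/P-I\|\le C/\sqrt{C_0}$ for both. When both deviations are at most $1/2$, the ratio $|Bv|^2/|v|^2$ lies in $[1/3,3]$ on $E$.

*Condition 1.* The same argument, applied to a uniform line, bounds $|Bg|$. The variable $|Lg|^2$ has law $\mathrm{Beta}(p/2,q/2)$. Its mean is at most $1/2$, because $p\le q$, and its variance is at most $1/(2P)$. Apply Chebyshev's inequality, using $P\ge C_0^2$.

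*Condition 3.* Condition on $g$, and use an orthonormal basis that starts with $g$. The rows of $Z$ then have covariance $\mathrm{diag}(\eta,1,\dots,1)$. In case (a), Lemma 2 with $A=I$, $k=K$ and $h=2K$ gives

$$\mathbb E\,\mathrm{dist}(g,E)^2\le C\eta P/K.$$

In case (b), write $Z=[\sqrt\eta\,\xi\ \ G]$. The vector $(1,-\sqrt\eta\,G^\dagger\xi)$ lies in $E$. By (G2) applied to $G^\top$, its expected squared distance from $g$ is $\eta m/(K-2)$, so the same bound holds. Since $\eta P/K\le8/C_0$, Markov's inequality applies in both cases.

*Condition 4.* Only case (a) needs proof. The matrix $Z$ is a standard Gaussian $m\times P$ matrix $G$ multiplied by a contraction, so its ordered singular values are at most those of $G$. Append $K$ Gaussian columns to make $G$ square. By interlacing, $\sigma$ is at most the $2K$th smallest singular value of the square matrix. Now apply (G3), using $K\ge C_0$.

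Fix such a $C_0$. Then $\mathcal G$ has probability at least $0.9$.

**Step 3: A reversible rotation.** Define $\theta>0$ by

$$\theta^2=\begin{cases}\min\{1/100,\ K/n,\ \epsilon T/K\}&\text{in case (a)},\\ \min\{1/100,\ K/n\}&\text{in case (b)}.\end{cases}$$

Given $g$ and $Z$, draw a unit vector $e$ uniformly from the orthogonal complement of $g_E$ in $E$. Set

$$g'=(g-g_E)+\cos\theta\;g_E+\rho\sin\theta\;e.$$

Then $|g'|=1$, $|g'_E|=\rho$, $g'-g\in E$ and $|g'-g|\le\theta$.

For a fixed subspace $E$ and uniform $g$, let $\omega_E$ be the law of $(g,g')$. This law is symmetric in its two arguments. Indeed, given $g-g_E$, the vectors $g_E/\rho$ and $g'_E/\rho$ form a uniformly random pair of unit vectors in $E$ at angle $\theta$.

Let $\mathcal T$ denote the labeled sample of pairs $(x^{(1)},\tilde y)$, and let $\pi_g(Z,\mathcal T)>0$ be the density of all the data. Our random variables have joint law

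$$d\mathbb P=\pi_g(Z,\mathcal T)\;\omega_{E(Z)}(dg,dg')\;dZ\,d\mathcal T.$$

Define $\mathbb Q$ by replacing $\pi_g$ with $\pi_{g'}$. By symmetry of $\omega_E$, this is the same experiment with the roles of $g$ and $g'$ exchanged. In particular, it is a probability measure. Put

$$\ell=\log\frac{d\mathbb P}{d\mathbb Q}=\log\frac{\pi_g(Z,\mathcal T)}{\pi_{g'}(Z,\mathcal T)}.$$

We bound the conditional mean of $\ell$ under $\mathbb P$, given $(g,Z)\in\mathcal G$.

The covariance of $z$ has the same determinant for every $g$. The unlabeled part of $\ell$ is therefore

$$\tfrac12(\eta^{-1}-1)\big(|Zg'|^2-|Zg|^2\big).$$

The vector $Z(g-g_E)$ is orthogonal to $ZE$, and $e$ has mean zero. Hence

$$\mathbb E_e|Zg'|^2-|Zg|^2=\sin^2\theta\,\big(\rho^2\,\mathbb E_e|Ze|^2-|Zg_E|^2\big)\le\theta^2\sigma^2.$$

The unlabeled contribution is zero in case (b). In case (a), it is at most $C\theta^2K^2/(\epsilon T)\le CK$.

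For the labeled part, note that $|Lg'|\le0.9$. Both $\Sigma_g$ and $\Sigma_{g'}$ thus have spectrum in $[0.19,1]$. The Kullback–Leibler divergence for one labeled example is at most

$$C\|\Sigma_g-\Sigma_{g'}\|_F^2+\tfrac1{18}|B(g-g')|^2\le C\theta^2,$$

by condition 2. The labeled contribution is at most $Cn\theta^2\le CK$.

We have shown that $\mathbb E_{\mathbb P}[\ell\,\mathbf 1_{\mathcal G}]\le CK$. The negative part of $\ell$ is at most $e^{-\ell}$, which has mean one. The positive part therefore satisfies $\mathbb E_{\mathbb P}[\ell_+\mathbf 1_{\mathcal G}]\le CK+1$. By Markov's inequality, there is a universal $C_1$ with $\mathbb P(\mathcal G,\ \ell>C_1K)\le0.1$. Thus every event $\mathcal S$ satisfies

$$\mathbb P(\mathcal S\cap\mathcal G)\le0.1+e^{C_1K}\,\mathbb Q(\mathcal S\cap\mathcal G).\tag{7}$$

**Step 4: Success is unlikely under $\mathbb Q$.** Fix a learner $\widehat\beta=\widehat\beta(Z,\mathcal T)$, conditioning on its random seed if it has one. For a constant $\tau>0$ to be chosen, let

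$$\mathcal S=\{\mathrm{dist}(Bg,\mathrm{span}\,\widehat\beta)\le\tau\theta\}.$$

Under $\mathbb Q$, condition on $(g',Z,\mathcal T)$. This determines $\widehat\beta$ and whether conditions 2 and 3 hold. Suppose they do. Then $g$ is a fixed vector plus $\rho\sin\theta\;e$, where $e$ is uniform on the unit sphere of a $(K-1)$-dimensional subspace $V\subset E$. Also $\rho\sin\theta\ge\theta/3$.

Let $J$ be the orthogonal projection onto $\widehat\beta^\perp$. The matrix $B^\top JB$ differs from $B^\top B$ by rank at most one. By condition 2, all but at most one of the singular values of $JB$ on $V$ are at least $1/2$. Let $F\subset V$ be spanned by the top $K-3$ right singular vectors. Then $|JBv|\ge|v_F|/2$ for all $v\in V$, where $v_F$ is the projection of $v$ on $F$.

If two values $e$ and $\bar e$ both lead to $\mathcal S$, then $|JB(e-\bar e)|\le6\tau$, and so $|e_F-\bar e_F|\le12\tau$. Dropping two coordinates of a uniform point on a sphere leaves a uniform point in a ball. Thus $e_F$ is uniform in the unit ball of $F$, and

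$$\mathbb Q(\mathcal S\cap\mathcal G)\le(12\tau)^{K-3}.$$

Since $K\ge6$, a small universal $\tau$ makes the last term of (7) at most $0.1$. It follows that $\mathbb P(\mathcal G\setminus\mathcal S)\ge0.7$.

On this event $g\in\Gamma$, and by (6) the regret is at least $\tau^2\theta^2/75$. The supremum of the expected regret over $g\in\Gamma$ is therefore at least $c\theta^2$. Since $\epsilon T/K\le1$, this proves both parts of Lemma 5. □

## 4 Discussion

**Can the distributional assumption be dropped?** The theorem of Kakade and Foster needs only second moments of $x$. In that generality, finite unlabeled samples give no improvement in the worst case.

**Proposition 1.** *For all $p\le q$, $m$, $n$ and every learner, there is a non-Gaussian distribution with $|y|\le1$, canonical correlations $(1,0,\dots,0)$, and Assumption 1 holding with $\epsilon=0$, on which the expected regret is at least $c\min\{1,p/n\}$.*

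With the covariance known, the regret on these distributions is at most $1/n$. The proof, in the Appendix, puts all disagreement between the views on a rare event. We have not determined which conditions weaker than Gaussianity preserve Theorem 1.

**What if the labeled examples show both views?** The lower bound still holds if $m\ge n$ counts all pairs, including the labeled ones. Lemma 4 is unaffected.

In Step 3, the labels now belong to $n$ of the rows of $Z$. Both $\mathcal G$ and the rotation are invariant under permutations of the rows. By exchangeability, the labels contribute

$$\frac n{18m}\,\mathbb E\big[\mathbf 1_{\mathcal G}|ZL^\top B(g-g')|^2\big]\le\frac{Cn\theta^2}m\,\mathbb E\|Z\|^2\le Cn\theta^2$$

to $\mathbb E[\ell\mathbf 1_{\mathcal G}]$. The rest of the proof is unchanged.

**What is not covered?** Our choice of $k$ uses $\epsilon$ and the profile, and we have not analyzed a data-driven choice. Theorem 1 does not address prediction from the larger view or from both views together. For profiles with $\epsilon\mu_1<1$, we claim only its upper bound.

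**Related work.** The regret assumption, the use of CCA, and the idea of keeping only highly correlated directions are due to Kakade and Foster [2007]. McWilliams et al. [2013] apply their method to random features. Tosh et al. [2021] develop a nonlinear version of the redundancy assumption for contrastive learning. Xing et al. [2022] give minimax results for reconstruction-based self-supervised learning under different structural assumptions.

Finite-sample bounds for canonical directions appear in Cai and Zhang [2018], Gao et al. [2019], and Ma and Li [2020]. The last is closest to Theorem 2. It assumes $m\ge C(p+q)$, and its bound contains the term

$$\frac{(p+q)^2}{m^2(\lambda_k-\lambda_{k+1})^4}.$$

Ma and Li point out that this bound does not vanish when $\lambda_k=1$. In the example of Remark 1, making the term $O(1/p)$ takes $m$ of order at least $p^{3/2}$, whereas $3p$ pairs suffice. Theorem 2 avoids both the gap and this term because it asks only that the sample subspace nearly contain the predictor.

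Bykhovskaya and Gorin [2023] compute limiting angles between sample and population canonical variables. As the correlation approaches one, their formula has the same order as our term $\epsilon p/\Delta$. Their theorem excludes the regimes at and below $m=p+q$. Du et al. [2026] obtain optimal detection and weak recovery thresholds for a single canonical pair with identity marginal covariances. Neither work involves a labeled sample, whose interaction with the unlabeled one produces the terms $\Delta_-/n$ and $\sqrt{\epsilon p/n}$.

Several of our tools have precedents. The correction of $\beta_0$ in Lemma 2, and the resulting tail sum, follow the analysis of oversampling by Halko et al. [2011]. Bounds like Lemma 1 are familiar in randomized linear algebra, and our proof uses the Gaussian test vector of Sankar et al. [2006]. The law of $z$ in Section 3.5 is the negatively spiked Wishart model, studied for other purposes by Bandeira et al. [2020]. Inequality (7) is a change of measure of Fano type. Here it is applied to a rotation within a subspace that depends on the data.

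## 5 Appendix

*Proof (of Lemma 1).* Put $j=h/2\ge12$ and $W=\|M^{1/2}G^\dagger\|$. Let $\xi$ be an independent standard Gaussian vector. Let $\gamma_0$ be its inner product with a top right singular vector of $M^{1/2}G^\dagger$. Then $\gamma_0$ is standard normal and independent of $G$, and $|M^{1/2}G^\dagger\xi|\ge W|\gamma_0|$. By (G2),

$$\|W\|_{L_j}\,\|\gamma_0\|_{L_j}\le\big\|\,|M^{1/2}\gamma|\,\big\|_{L_j}\;\|1/\chi_{h+1}\|_{L_j}.$$

We have $\|\gamma_0\|_{L_j}\ge c\sqrt j$. Gaussian concentration bounds the first factor on the right by $\sqrt{\mathrm{tr}M}+C\sqrt{j\|M\|}$. Finally,

$$\mathbb E\chi_{h+1}^{-j}=2^{-j/2}\,\frac{\Gamma((h+1-j)/2)}{\Gamma((h+1)/2)}\le(C/h)^{j/2}.$$

Hence $\|W\|_{L_{12}}\le\|W\|_{L_j}\le C\big(\sqrt{\mathrm{tr}M}/h+\sqrt{\|M\|/h}\big)$. Squaring proves the lemma. □

The next two proofs use Assouad's lemma in the following form. Suppose the hypotheses are indexed by $w\in\{\pm t\}^j$, and the data laws of neighboring hypotheses are within total variation $3/4$. Then every estimator has $\max_w\mathbb E|\widehat w-w|^2\ge jt^2/8$.

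*Proof (of Lemma 4).* Fix a Gaussian input in canonical coordinates, with $1-\lambda_i^2=1/\mu_j$ for $i\le j$ and $\lambda_i=0$ for $i>j$. Put $b=\frac14\min\{1,j/n,\epsilon\mu_j\}$. For $w\in\{\pm\sqrt{b/j}\}^j$, padded with zeros, let $\tilde y=w\cdot x^{(1)}+\zeta$, with $\zeta$ an independent standard normal.

By (4), $f=f^{(1)}=\alpha w\cdot x^{(1)}$, where $\alpha^2=2/(\pi(1+b))\in[1/2,1]$. View two loses $\alpha^2b/\mu_j\le\epsilon$, so the distribution belongs to $\mathcal D(\mu,\epsilon)$.

Neighboring hypotheses have divergence $2nb/j\le1/2$, and hence total variation at most $1/2$ by Pinsker's inequality. Assouad's lemma gives $R\ge\alpha^2b/8$. □

*Proof (of Proposition 1).* Take $q=p$. For larger $q$, append independent standard normals to view two. Put $b=\frac14\min\{1,p/n\}$ and $\delta=1/(4(m+n))$. For $w\in\{\pm\sqrt{b/p}\}^p$, let $J_w$ project onto $w^\perp$. Draw $z\sim\mathcal N(0,I_p)$ and an independent standard normal $\zeta$.

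- With probability $1-\delta$, set $x^{(1)}=x^{(2)}=z$ and $y=\mathrm{sign}(w\cdot z+\zeta)$.
- With probability $\delta$, set $x^{(1)}=-x^{(2)}=\sqrt{(1-\delta)/\delta}\,J_wz$ and $y=0$.

Each view has covariance $(1-\delta)(I+J_w)$, and the cross-covariance is $(1-\delta)(I-J_w)$. The canonical correlations are therefore $(1,0,\dots,0)$.

With $\alpha^2=2/(\pi(1+b))$, we have $\mathbb E[x^{(\nu)}y]=(1-\delta)\alpha w$. The function $\alpha w\cdot x^{(1)}=\alpha w\cdot x^{(2)}$ thus solves the normal equations for both views jointly. So Assumption 1 holds with $\epsilon=0$, and the regret is at least $(1-\delta)|\widehat\beta-\alpha w|^2$.

The second case occurs somewhere in the sample with probability at most $1/4$. Given that it does not, neighboring hypotheses are within total variation $1/2$, as in the previous proof. They are therefore within $3/4$ unconditionally, and Assouad's lemma applies. □

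*Proof (of Corollary 1).* Put $s=\sqrt{\epsilon pn}$, so that $s/n=\epsilon p/s$.

For the upper bound, $\sum_i\lambda_i^2\le d$ implies $\lambda_i^2\le d/i$. The class is therefore contained in the one whose profile is $\infty$ for $i\le2d$ and $2$ afterwards. Take $k=2d$ if $|\Delta|\ge s$, and $k=2d+\lceil s\rceil$ otherwise. In both cases

$$\frac kn+2\epsilon+\frac{2\epsilon p}{|\Delta|+k}\le C\left(\epsilon+\frac dn+\frac{\epsilon p}{|\Delta|+s}\right).$$

If $k\le p$, insert this $k$ into $\Phi$. If $k>p$, use $R\le Cp/n\le Ck/n$.

For the lower bound, the class contains the one whose profile is $\infty$ for $i\le d$ and $1$ afterwards. Consider the expression minimized in $\Phi$ for this profile. It is infinite for $k<d$, and it is at least $p/(2n)$ for $k>p/2$. For the remaining $k$, it is at least

$$\frac kn+\epsilon+\frac{\epsilon p}{2(|\Delta|+k)}\ge c\left(\epsilon+\frac dn+\frac{\epsilon p}{|\Delta|+s}\right).$$

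To see the last inequality, consider $k\ge s$ and $k<s$ separately. Theorem 1 completes the proof. □

*Proof (of Corollary 2).* If $\Delta\ge p$, then $\Delta_-=0$ and $T_k/(\Delta+k)\le\mu_{k+1}$. Theorem 1 gives the upper bound. It also applies to a learner that knows the law of $x$, since that learner can simulate the pairs.

For the lower bound, let $j\le p$ be the largest index with $\epsilon\mu_j\ge j/n$. It exists because $\epsilon\mu_1\ge1$. Then $j/n+\epsilon\mu_{j+1}\le3j/n$. Lemma 4 gives regret at least $c\min\{1,j/n\}$, even when the law of $x$ is known. □
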